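# The Exact Price of Clipping in Differentially Private Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-AggZO, due to Bao et al., fine-tunes a model privately by clipping a vector of $K$ directional derivatives for each record. Its convergence result covers a single step and has error terms that do not shrink as the dataset grows. It leaves open the best possible trade-off between clipping error and privacy noise.

We determine this trade-off, including the leading constant, for every concave tail profile of the per-record gradients. Suppose the average loss has initial gap $F$ and, at every point, a quadratic upper bound with curvature $l$ and effective rank $r$. Suppose also that any fraction $q$ of the $n$ records contributes at most $\Phi(q)$ to the average gradient norm. Under $\rho$-zero-concentrated differential privacy, the minimax gradient norm in high dimension is $(1+o(1))\alpha$, where
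$$\alpha\,\Phi^{-1}(\alpha)=\frac1n\sqrt{\frac{lrF}{\rho}} .$$
The lower bound holds for all algorithms. The upper bound is attained by a zeroth-order method, *DP-CarryZO*, in which each record saves its unused clipping allowance. It is within a factor $1+O(\sqrt{\log(4K)/K})$ of $\alpha$, uniformly in the sample size, the dimension and the profile. For Lipschitz losses it attains the exact constant with $K=1$.

## 1 Introduction

Zeroth-order methods fine-tune large language models using only forward passes, which saves the memory needed for backpropagation [3]. To protect the fine-tuning data, DPZero [2, 4] follows the clip-and-perturb recipe of DPSGD [5], applied to one directional derivative per record. Its guarantee depends on the effective rank of the Hessian and only logarithmically on the number of parameters.

That guarantee assumes uniformly Lipschitz losses and a threshold so high that clipping almost never happens. Bao et al. [1] observed that directional derivatives in fine-tuning are heavy-tailed and often clipped. Their method, DP-AggZO, clips $K$ derivatives jointly. Their main theoretical result [1, Lemma 4] bounds the progress of one step in terms of $K$ and the threshold.

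Since aggregation changes constants and logarithmic factors, judging it requires a benchmark that is accurate to the constant. How small can any private algorithm make the gradient when the tails are heavy, and how close can $K$ directions come? We answer both questions.

### 1.1 Our Contribution

**The exact minimax value.** We prove matching upper and lower bounds $(1\pm o(1))\alpha$ (Theorems 1 and 2). They cover Lipschitz losses, bounded $p$-th moments for every $p>1$, and exponential tails. The proof also gives the clipping threshold in closed form.

Our curvature assumption is weaker than that of [1], because the bounding matrix may vary with the point. When one fixed matrix is required, as in [1], our upper bound is within a factor $1.25+o(1)$ of optimal.

**A sharp analysis of DP-AggZO.** We replace [1, Lemma 4] by an inequality in which the clipping error caused by the random directions is exponentially small in $K$. It follows that DP-AggZO itself attains $\alpha$ when $K\gg\log n$.

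**A method that works for every $K$.** With fixed $K$, a fixed threshold must grow with the desired precision, or the expected step can point uphill. DP-CarryZO avoids this by storing one scalar per record.

This paper is theoretical. All proofs are in Appendix A.

## 2 Preliminaries

**Notations.** The dataset $\mathcal D$ is a multiset of $n$ records, and $\operatorname{avg}_x$ denotes the average over it. Record $x$ has a continuously differentiable loss $\mathcal L(\cdot\,;x)$ on $\mathbb R^d$. We write $\mathcal L(\theta)=\operatorname{avg}_x\mathcal L(\theta;x)$ and $\sigma_x=\|\nabla\mathcal L(\theta;x)\|$. For a real random variable $X$, let $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Throughout, $R\ge0$ is a random variable with $KR^2\sim\chi^2_K$.

### 2.1 Differential Privacy

Neighboring datasets differ by adding or removing one record, as in [1].

**Definition 1 (zCDP [6]).** A mechanism $M$ is $\rho$-zCDP if $\mathrm D_\omega(M(\mathcal D)\|M(\mathcal D'))\le\omega\rho$ for all neighbors $\mathcal D,\mathcal D'$ and all $\omega>1$. Here $\mathrm D_\omega$ is the Rényi divergence of order $\omega$.

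We use two facts from [6, Propositions 1.3 and 1.9]. First, such a mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$. Second, it satisfies group privacy: if $\mathcal D$ is obtained by adding $m$ records to $\mathcal D'$, then
$$\mathrm D_\omega(M(\mathcal D)\|M(\mathcal D'))\le\omega\rho m^2. \tag{1}$$
The statement in [6] is for replacements. It gives (1) when an absent record is encoded by a special symbol.

### 2.2 Zeroth-order Fine-tuning

Let $Z\in\mathbb R^{K\times d}$ have independent rows $z_k\sim\mathcal N(0,I_d)$. For a perturbation scale $\phi$, the aggregate vector of record $x$ is
$$\mathbf a_x=\frac1{\sqrt K}\left(\frac{\mathcal L(\theta+\phi z_k;x)-\mathcal L(\theta-\phi z_k;x)}{2\phi}\right)_{k=1}^K .$$
Let $\operatorname{clip}(\mathbf a,\beta)$ be the projection of $\mathbf a$ onto the ball of radius $\beta$. We study updates of the form
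$$\theta'=\theta-\frac{\eta}{n\sqrt K}Z^\top\Big(\sum_x\operatorname{clip}(\mathbf a_x,\beta_x)+\mathcal N(0,s^2I_K)\Big). \tag{2}$$
Full-batch DP-AggZO has $\beta_x=\beta$ for all $x$ (the $\beta_{\rm clip}$ of [1]) and $s=\sigma_m\beta$, where $\sigma_m$ is the noise multiplier. Taking $K=1$ gives DPZero with Gaussian directions.

As in [1], utility is analyzed in the limit $\phi\to0$, where $\mathbf a_x=Z\nabla\mathcal L(\theta;x)/\sqrt K$. Appendix A.2 justifies this limit. Privacy holds for every $\phi$.

## 3 Problem Definition

**Problem.** Fix $l,F>0$ and $r\ge1$, and put $\tau=lr$. Fix a *tail profile* $\Phi$, which is a continuous, concave, strictly increasing function on $[0,1]$ with $\Phi(0)=0$. A dataset of size $n$ is *admissible* if $\mathcal L(\theta_0)-\inf\mathcal L\le F$ and the next two assumptions hold.

**Assumption 1 (Effective rank).** For every $\theta$ there is a matrix $0\preceq H(\theta)\preceq lI_d$ with $\operatorname{tr}H(\theta)\le\tau$ such that, for all $h$,
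$$\mathcal L(\theta+h)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),h\rangle+\tfrac12h^\top H(\theta)h .$$

**Assumption 2 (Tails).** For every $\theta$ and every $S\subseteq\mathcal D$, we have $\frac1n\sum_{x\in S}\sigma_x\le\Phi(|S|/n)$.

By Taylor's theorem, the Hessian bound of [1] gives Assumption 1 with constant $H$. Assumption 2 holds with $\Phi(q)=Gq$ for $G$-Lipschitz losses. By Hölder's inequality, it holds with $\Phi(q)=Gq^{1-1/p}$ if $\operatorname{avg}_x\sigma_x^p\le G^p$ at every $\theta$. Which records have large gradients may change with $\theta$.

We want to determine
$$\mathcal R=\inf_{M\ \rho\text{-zCDP}}\ \sup_{\mathcal D\text{ admissible}}\big(\mathbb E\|\nabla\mathcal L(M(\mathcal D))\|^2\big)^{1/2}.$$
Mechanisms receive $n,l,r,F,\Phi,\theta_0$ as fixed public parameters. They must be private on all datasets, whatever their size and whether or not they are admissible.

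**The target value.** Let $A=\sqrt{\tau F/\rho}\,/n$ and assume $A<\Phi(1)$. Define $q_*\in(0,1)$, $\alpha$, $c$ and $b$ by
$$q_*\Phi(q_*)=A,\qquad \alpha=\Phi(q_*),\qquad c=\Phi'_+(q_*)>0,\qquad b=\alpha-cq_*\ge0, \tag{3}$$
where $\Phi'_+$ is the right derivative. Thus $q\mapsto b+cq$ is a tangent to $\Phi$ at $q_*$.

## 4 Motivation and Idea

### 4.1 Revisiting the Convergence of DP-AggZO

**The existing bound.** Write $g=\|\nabla\mathcal L(\theta)\|$ and $\pi=1-\operatorname{avg}_x\sigma_x/\beta-o(1)$, where the $o(1)$ term has order $(\log K/K)^{1/4}$. In [1, Lemma 4], the expected change in loss is bounded by
$$-\eta\pi g^2+\sqrt3\,\eta\pi\,\frac{\operatorname{avg}_x\sigma_x^2}{\sqrt K}+\frac{\eta^2\tau\beta^2}{2}\Big(\frac1K+\sigma_m^2\Big). \tag{4}$$
The second term is linear in $\eta$ and does not decrease with $n$. For fixed $K$, it leaves an error floor.

The first term also needs a correction, because a multiplicative factor of this form cannot account for heavy tails. Take $n\ge5$ linear losses, one of slope $n$ and the others zero, and take $\beta=2$. Then $g=\operatorname{avg}_x\sigma_x=1$. For large $K$ and small $\eta$, (4) promises a decrease of nearly $\eta/2$. The actual decrease is at most $2\eta/n$.

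**Our analysis.** We measure the clipping error additively.

**Lemma 1 (One-step descent).** *Let Assumption 1 hold, and let the thresholds $\beta_x>0$ be fixed before $Z$ is drawn. For any $\bar c\ge0$, put*
$$\mathrm{err}=\operatorname{avg}_x\Big[(\sigma_x-\bar c)_++\big\|(\bar cR-\beta_x)_+\big\|_4\Big],\qquad \Gamma=\frac\tau K+3l .$$
*Then the update (2) satisfies*
$$\mathbb E\mathcal L(\theta')-\mathcal L(\theta)\le-\eta g(g-\mathrm{err})+\frac{\eta^2\Gamma}2(g+\mathrm{err})^2+\frac{\eta^2\tau s^2}{2n^2}. \tag{5}$$
*For DP-AggZO with Poisson sampling, normalized by the expected batch size $B$, the bound holds with the last term replaced by $\eta^2\tau s^2/(2B^2)+\eta^2\Gamma\beta^2/(2B)$.*

The first part of $\mathrm{err}$ is the usual bound on the bias of clipping exact gradients at $\bar c$. The second part comes from the random directions.

### 4.2 Motivation: The Limit of a Fixed Threshold

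For small $K$, the second part is a real obstacle even when all gradients are bounded.

**Proposition 1.** *Let $3\mid n$, $t=\max\{1,2\beta/G\}$ and $0<a\le(G/6)e^{-2Kt^2}$. There are $G$-Lipschitz linear losses with $\|\nabla\mathcal L\|=a$ on which a DP-AggZO step increases the expected loss, for every $\eta>0$.*

To guarantee descent at a small gradient norm $a$, a fixed threshold must therefore be $\Omega(G\sqrt{\log(G/a)/K})$. The privacy noise grows in proportion.

### 4.3 Idea: Carrying Over the Unused Allowance

A record's privacy loss is governed by the sum of its squared contributions over the whole run, as shown by Feldman and Zrnic [7]. We therefore give each record an allowance of $\beta^2$ per step and let it save what it does not use.

A record with a small gradient builds up credit, which absorbs the occasional large value of $\|\mathbf a_x\|$. A record with a very large gradient exhausts its credit and is then clipped at $\beta$. The difficulty is that a record may switch between these states at any step, depending on the past noise. We control the switching with an exponential potential.

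## 5 Our Solution: DP-CarryZO

### 5.1 Algorithm

> **Algorithm 1: DP-CarryZO**
>
> **Input:** dataset $\mathcal D$; public parameters $n,\theta_0,T,\eta,\phi,K,\rho$; base threshold $\beta$; initial credit $u_0$.
>
> 1. Set $s^2=(u_0+T\beta^2)/(2\rho)$, and set $u_{x,0}=u_0$ for every record.
> 2. For $t=0,\dots,T-1$:
>    - Draw $Z_t$ and compute every $\mathbf a_x$ at $\theta_t$.
>    - Clip: $y_{x,t}=\operatorname{clip}\big(\mathbf a_x,\sqrt{\beta^2+u_{x,t}}\big)$.
>    - Carry over: $u_{x,t+1}=u_{x,t}+\beta^2-\|y_{x,t}\|^2$.
>    - Add noise: $Y_t=\sum_xy_{x,t}+\mathcal N(0,s^2I_K)$.
>    - Update: $\theta_{t+1}=\theta_t-\frac{\eta}{n\sqrt K}Z_t^\top Y_t$.
>
> **Output:** $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

The credits are nonnegative and are never released. Holding all of them at zero recovers full-batch DP-AggZO with a random output iterate. Both methods use $2K$ loss evaluations per record per step.

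### 5.2 Reduced Clipping Error

For a slack parameter $\kappa>0$, set
$$\bar c=(1+\kappa)c,\qquad\beta=(1+\kappa)^2c,\qquad\lambda=\frac K8\Big(1-\frac1{(1+\kappa)^2}\Big),\qquad\gamma=e^{-K\kappa^2/8}. \tag{6}$$
Let $\mathrm{err}_t$ be the error in Lemma 1 at step $t$.

**Lemma 2 (Clipping error).** *Under Assumption 2, DP-AggZO satisfies*
$$\mathrm{err}_t\le b+\frac{c\gamma}{2e\lambda}.$$
*DP-CarryZO satisfies, for every $t$,*
$$\|\mathrm{err}_t\|_2\le b+\frac{\gamma}{2e\lambda}\Big(c\,e^{-\lambda u_0/\bar c^2}+\frac{b}{\kappa(1-\gamma)}\Big).$$

**Comparison with DP-AggZO.** With a fixed threshold, the excess over $b$ is proportional to $c$, which can be as large as $\alpha/q_*$. With carry-over and a modest initial credit, it is proportional to $b\le\alpha$. This is why $K$ no longer needs to grow with $n$.

### 5.3 Analysis

**Theorem 1 (Convergence rate).** *Let $\xi\in(0,1]$, and consider any of the following cases.*

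1. *DP-CarryZO, with any $K\ge1$ and $\kappa=2\sqrt{\ln(4K)/K}$.*
2. *DP-CarryZO, with any $K\ge1$ and any $\kappa>0$, when $\Phi(q)=Gq$.*
3. *Full-batch DP-AggZO, with $\kappa\in(0,1]$ and $K\ge8\kappa^{-2}\ln(4/(\xi q_*))$.*

*Use the parameters (6). Take $u_0=(\bar c^2/\lambda)\ln(1+c/(\lambda\xi\alpha))$ in cases 1 and 2, and $u_0=0$ in case 3. Take*
$$T\ge\max\Big\{\frac{10\,\Gamma F}{\xi\beta A},\ \frac{5u_0}{\xi\beta^2}\Big\},\qquad\eta=\frac{2F}{\beta AT}.$$
*Then, in every dimension and on every admissible dataset,*
$$\big(\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\big)^{1/2}\le(1+\kappa)(1+\xi)\,\alpha .$$

**Lemma 3 (Privacy guarantee).** *Algorithm 1 is $\rho$-zCDP, with or without carry-over, even if all directions and iterates are released.*

## 6 Optimality

### 6.1 Lower Bound

Put $m_*=nq_*$ and $I=\tau F/\alpha^2$. By (3), $I=\rho m_*^2$.

**Theorem 2 (Lower bound).** *Let $M$ be any $\rho$-zCDP mechanism, with unrestricted access to the losses.*

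*(a) Let $\xi\in(0,1/2]$, $lF/\alpha^2\ge16/\xi^2$, $m_*\ge1/\xi$ and $d\ge16I/\xi$. There is an admissible dataset of convex losses on which*
$$\Pr\big[\|\nabla\mathcal L(M(\mathcal D))\|<(1-\xi)\alpha\big]\le e^{-\xi^2I/4}.$$

*(b) Let $lF/\alpha^2\ge100$, $m_*\ge100$ and $d\ge I$. There is an admissible dataset of convex losses, satisfying Assumption 1 with constant $H$, on which*
$$\Pr\big[\|\nabla\mathcal L(M(\mathcal D))\|<0.8\,\alpha\big]\le e^{-I/10^4}.$$

The proof of (a) hides a ball of minimizers whose radius is much larger than its distance from $\theta_0$. Its boundary curves so gently that the trace bound holds in arbitrarily high dimension. Locating the ball takes about $I$ nats of information, and $m_*$ records can reveal only $\rho m_*^2$.

### 6.2 Main Results

Let $\xi,\kappa\to0$ slowly in the two theorems, with $K\to\infty$ in case 1 of Theorem 1. This gives the following.

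**Corollary 1 (Exact minimax value).** *Along any sequence of problems with $lF/\alpha^2\to\infty$, $m_*\to\infty$ and $d/I\to\infty$,*
$$\mathcal R=(1+o(1))\,\alpha .$$
*If $H$ must be constant, the minimax value lies between $(0.8-o(1))\alpha$ and $(1+o(1))\alpha$.*

The first condition says that $\alpha$ is far below $\sqrt{2lF}$, the gradient norm already guaranteed at $\theta_0$. The second follows from the first when $\rho$ is bounded.

Table 1 lists three examples. The hard datasets satisfy the conditions in its first column, so the values are exact for those classes too.

**Table 1.** Minimax squared gradient norm and threshold, with $A=\sqrt{lrF/\rho}\,/n$. The last row is asymptotic as $A/G\to0$.

| Condition at every $\theta$ | $\Phi(q)$ | $\alpha^2$ | $c$ |
|---|---|---|---|
| $\sigma_x\le G$ | $Gq$ | $GA$ | $G$ |
| $\operatorname{avg}_x\sigma_x^p\le G^p$, $p>1$ | $Gq^{1-1/p}$ | $G^2(A/G)^{\frac{2p-2}{2p-1}}$ | $\frac{p-1}pG(G/A)^{\frac1{2p-1}}$ |
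| $\operatorname{avg}_xe^{\sigma_x/G}\le2$ | $Gq\ln(1+1/q)$ | $\frac12GA\ln(G/A)$ | $\frac12G\ln(G/A)$ |

**Comparison with DPZero.** For $G$-Lipschitz, $l$-smooth records and a two-sided Hessian bound, [2, Theorem 3] gives
$$\mathbb E\|\nabla\mathcal L\|^2\le\big(64\,lF+64\,G^2\log(\cdot)+2G^2\big)\frac{\sqrt{r\log(e+\varepsilon/\delta)}}{n\varepsilon}.$$
The unspecified logarithm involves $n$, $d$ and a bound on the loss.

Case 2 of Theorem 1 gives $(1+o(1))\,G\sqrt{lrF/\rho}\,/n$ with $K=1$, and $\rho^{-1/2}=2\sqrt{\varepsilon+\ln(1/\delta)}/\varepsilon$ ensures $(\varepsilon,\delta)$-DP. The replacement neighbors used in [2] cost a further factor of 2. For fixed $\kappa$ and $\xi$, the number of steps has the same order in $n$ and $r$ as in [2].

Under heavy tails the improvement is polynomial. If only $\operatorname{avg}_x\sigma_x^2\le G^2$ is known, the Lipschitz constant can be $G\sqrt n$. Even an optimal Lipschitz bound then gives a squared gradient norm of order $n^{-1/2}$, while ours is of order $n^{-2/3}$.

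## 7 Related Work

**DP zeroth-order methods.** The closest works are [1] and [2]. The aggregate vector is from [1]. Dimension-free analysis through the trace of the Hessian appears in [2, 3, 19]. DP-ZAO [9] adds layer sampling and adaptive moments to aggregation, and its stationarity bound grows polynomially with $d$. Gollapudi et al. [10] show for $K=1$ that the mean clipped estimator reweights each gradient by a function of its norm. Our proof uses the corresponding identity for general $K$. Non-private zeroth-order clipping under heavy tails is studied in [18].

**Private stationary points.** Das et al. [8] obtain the exponent $(2p-2)/(2p-1)$ for first-order DPSGD, with $d$ in place of $r$ and without a matching lower bound. Our lower bound concerns effective rank in large dimension, so it does not settle their fixed-dimension question. With smooth individual losses, [13, 14] obtain faster rates in $n$ that depend polynomially on $d$. We know of no earlier publication that identifies the minimax constant for this problem.

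**Clipping in DP.** Balancing clipping bias against noise at a quantile is known for mean estimation [11, 12], and the persistent bias of clipped SGD is analyzed in [20]. Lemma 3 is an instance of the individual filter of Feldman and Zrnic [7], who also apply their filter to gradient descent. Our addition is the carry-over schedule for zeroth-order estimates and its utility analysis. The exponential potential is a standard tool from queueing theory [17].

**Lower bounds.** Packing arguments go back to Hardt and Talwar [15], and were developed for zCDP in [6]. Placing the signal on a few large records is standard in heavy-tailed estimation [16]. Convex instances are used for stationarity lower bounds in [13]. What makes our constant exact is the large flat ball, together with the tangent (3), which connects it to the upper bound.

## 8 Conclusion

In high dimension, clipped zeroth-order optimization is minimax optimal under an effective-rank bound, including the constant and for every concave tail profile. Carrying over unused allowance makes the cost of using $K$ directions independent of the sample size.

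Our lower bound is for zCDP, and we do not claim the exact constant for a single pair $(\varepsilon,\delta)$. For constant $H$, a gap between $0.8$ and $1$ remains. Theorem 1 uses full batches, and its tuning requires $l$, $r$, $F$ and $\Phi$.

## References

[1] E. Bao, Y. Jiang, F. Wei, X. Xiao, Z. Li, Y. Li, and B. Ding. Unlocking the power of differentially private zeroth-order optimization for fine-tuning LLMs. In *USENIX Security*, 2025.

[2] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He. DPZero: Private fine-tuning of language models without backpropagation. In *ICML*, 2024.

[3] S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

[4] X. Tang, A. Panda, M. Nasr, S. Mahloujifar, and P. Mittal. Private fine-tuning of large language models with zeroth-order optimization. arXiv:2401.04343, 2024.

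[5] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

[6] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016. arXiv:1605.02065.

[7] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[8] R. Das, S. Kale, Z. Xu, T. Zhang, and S. Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. In *ICML*, 2023.

[9] Y. Ying, F. You, K. Wei, Y. Ni, H. Du, J. Li, and S. Jin. DP-ZAO: Differentially private zeroth-order adaptive optimization for fine-tuning LLMs. arXiv:2612.28713, 2026.

[10] S. Gollapudi, E. Bertino, and S. Oh. Understanding clipping in zeroth-order optimization. arXiv:2611.33062, 2026.

[11] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. In *ICML*, 2019.

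[12] Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. In *NeurIPS*, 2021.

[13] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. In *ICML*, 2023.

[14] A. Lowy, J. Ullman, and S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. In *ICML*, 2024.

[15] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[16] R. F. Barber and J. C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

[17] J. F. C. Kingman. A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.*, 60, 1964.

[18] T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali, and O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394, 2026.

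[19] Y.-A. Ma, T. V. Marinov, and T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.

[20] A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *ICML*, 2023.

## A Appendix

### A.1 Additional Background

Fix a unit vector $\mathbf e$, and set $R=\|Z\mathbf e\|/\sqrt K$. The vector $Z\mathbf e$ is independent of $Z(I_d-\mathbf e\mathbf e^\top)$. Therefore
$$\frac1KZ^\top Z\mathbf e=RW,\qquad W=R\,\mathbf e+\frac{\mathbf w}{\sqrt K},$$
where $\mathbf w\sim\mathcal N(0,I_d-\mathbf e\mathbf e^\top)$ is independent of $R$. For $0\preceq H\preceq lI_d$ with $\operatorname{tr}H\le\tau$, it follows that
$$\mathbb E[W\mid R]=R\,\mathbf e,\qquad\mathbb E[W^\top HW\mid R]\le lR^2+\tau/K. \tag{7}$$
We also use $\mathbb ER^2=1$, $\mathbb ER^4\le3$, and $\mathbb Ee^{tR^2}=(1-2t/K)^{-K/2}$ for $t<K/2$.

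### A.2 Analyses of the Algorithms

**Proof of Lemma 1.** Write $\nabla\mathcal L(\theta;x)=\sigma_x\mathbf e_x$ with $\mathbf e_x$ a unit vector, and let $R_x,W_x$ be as in Appendix A.1. Since $\|\mathbf a_x\|=\sigma_xR_x$,
$$K^{-1/2}Z^\top\operatorname{clip}(\mathbf a_x,\beta_x)=\min\{\sigma_xR_x,\beta_x\}\,W_x. \tag{8}$$
Let $\mathbf v$ be the average of these vectors, and let $D_x=(\sigma_xR_x-\beta_x)_+$. Then
$$\mathbf v=\frac1KZ^\top Z\,\nabla\mathcal L(\theta)-\operatorname{avg}_xD_xW_x,\qquad D_x\le(\sigma_x-\bar c)_+R_x+(\bar cR_x-\beta_x)_+ .$$

*First-order term.* By (7) and Cauchy–Schwarz,
$$\|\mathbb E\mathbf v-\nabla\mathcal L(\theta)\|\le\operatorname{avg}_x\mathbb E[D_xR_x]\le\mathrm{err}.$$
Hence $\langle\nabla\mathcal L(\theta),\mathbb E\mathbf v\rangle\ge g(g-\mathrm{err})$.

*Second-order term.* Let $H=H(\theta)$. For a function $f$ of $R$, put $N(f)=(\mathbb E[f^2(lR^2+\tau/K)])^{1/2}$. This is a weighted $L^2$ norm. It satisfies $N(R)\le\sqrt\Gamma$ and, by Cauchy–Schwarz, $N(f)\le\sqrt\Gamma\,\|f\|_4$. Minkowski's inequality and (7) give
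$$(\mathbb E\,\mathbf v^\top H\mathbf v)^{1/2}\le gN(R)+\operatorname{avg}_xN(D_x)\le\sqrt\Gamma\,(g+\mathrm{err}).$$

*Noise.* The step is $-\eta(\mathbf v+\mathbf n)$, where $\mathbf n=Z^\top\nu/(n\sqrt K)$ and $\nu\sim\mathcal N(0,s^2I_K)$ is independent of $Z$. Thus $\mathbb E[\mathbf n\mid Z]=0$ and $\mathbb E\,\mathbf n^\top H\mathbf n\le\tau s^2/n^2$. Substituting these estimates into Assumption 1 proves (5).

*Poisson sampling.* Given $Z$, the sampled sum of the vectors (8), divided by $B$, has mean $\mathbf v$. The sampling indicators are independent with variance at most $B/n$. They therefore add at most $B^{-1}\operatorname{avg}_x\mathbb E[\beta^2W_x^\top HW_x]\le\Gamma\beta^2/B$ to the second-order term. In the noise term, $B$ replaces $n$. ∎

**Proof of Proposition 1.** Give one third of the records the gradient $G\mathbf e$, and the others $-(1-3a/G)(G/2)\mathbf e$. The average gradient is $a\mathbf e$.

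Let $\psi(\sigma)=\mathbb E[R\min\{\sigma R,\beta\}]$. This function is concave, with $\psi(0)=0$ and $\psi\le\beta$. By (7) and (8),
$$\langle\mathbf e,\mathbb E\mathbf v\rangle=\tfrac13\psi(G)-\tfrac23\psi\big((1-3a/G)G/2\big)\le-\tfrac13\big(2\psi(G/2)-\psi(G)\big)+\frac{2a\beta}G .$$
Moreover,
$$2\psi(G/2)-\psi(G)=\mathbb E\big[R(\min\{GR,2\beta\}-\min\{GR,\beta\})\big]\ge\beta\Pr[R\ge t].$$
For $t\ge1$, a standard normal exceeds $t$ in absolute value with probability at least $e^{-t^2/2}/(t\sqrt{2\pi})>e^{-2t^2}$. Requiring this of all $K$ coordinates shows that $\Pr[R\ge t]>e^{-2Kt^2}\ge6a/G$.

Hence $\langle\mathbf e,\mathbb E\mathbf v\rangle<0$. The expected change in loss is $-\eta a\langle\mathbf e,\mathbb E\mathbf v\rangle>0$. ∎

**Proof of Lemma 2.** By concavity, $\Phi(q)\le b+cq$ on $[0,1]$. Applying Assumption 2 to $S=\{x:\sigma_x>c\}$ gives, at every $\theta$,
$$\operatorname{avg}_x(\sigma_x-c)_+\le b. \tag{9}$$
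Call a record *heavy* at step $t$ if $\sigma_x>\bar c$. By (9), the fraction of heavy records is at most $b/(\kappa c)$.

*One record.* Put $Q=(1+\kappa)^2=\beta^2/\bar c^2$ and $U=e^{\lambda(R^2-Q)}$. Since $1-8\lambda/K=1/Q$,
$$\mathbb EU^4=\exp\Big(-\frac K2(Q-1-\ln Q)\Big)\le e^{-K\kappa^2/2}.$$
So $\|U\|_2\le\|U\|_4\le\gamma$. For $u\ge0$, the inequality $y_+\le e^{\lambda y}/(e\lambda)$ and the identity $\bar c^2/\beta=c$ give
$$\Big(\bar cR-\sqrt{\beta^2+u}\Big)_+\le\frac{(\bar c^2R^2-\beta^2-u)_+}{2\beta}\le\frac{c}{2e\lambda}\,U\,e^{-\lambda u/\bar c^2}.$$
Define $V_{x,t}=e^{-\lambda u_{x,t}/\bar c^2}\le1$ and $V_t=\operatorname{avg}_xV_{x,t}$. Using (9) and $\bar c\ge c$, we obtain
$$\mathrm{err}_t\le b+\frac{c\gamma}{2e\lambda}V_t. \tag{10}$$
For DP-AggZO we have $V_t=1$, which proves the first claim.

*The potential.* Suppose $x$ is not heavy at step $t$. Then $\|y_{x,t}\|\le\bar cR_x$, so $V_{x,t+1}\le V_{x,t}U_x$ with $U_x=e^{\lambda(R_x^2-Q)}$. Given the past, $U_x$ has the law of $U$. For a heavy record we use only $V_{x,t+1}\le1$. Thus
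$$V_{t+1}\le\operatorname{avg}_xV_{x,t}U_x+\frac b{\kappa c}.$$
By Minkowski's inequality, the first term has conditional $L^2$ norm at most $\gamma V_t$. This requires no independence between records. Therefore $\|V_{t+1}\|_2\le\gamma\|V_t\|_2+b/(\kappa c)$, and
$$\|V_t\|_2\le e^{-\lambda u_0/\bar c^2}+\frac{b}{\kappa c(1-\gamma)}.$$
Substituting into (10) proves the second claim. ∎

**Proof of Theorem 1.** Put $\zeta=\xi/5$ and $E=(1+\kappa)b+\zeta\alpha$.

*Step 1: $\|\mathrm{err}_t\|_2\le E$.* In cases 1 and 2, the choice of $u_0$ gives $e^{-\lambda u_0/\bar c^2}\le\lambda\xi\alpha/c$. The corresponding term in Lemma 2 is at most $\xi\alpha/(2e)\le\zeta\alpha$. This settles case 2, where $b=0$.

In case 1, we have $\gamma=1/(2\sqrt K)$ and $\kappa\le2\sqrt{\ln4}<2.36$. Hence
$$2e\lambda\kappa=2e\,\frac{K\kappa^2}8\cdot\frac{2+\kappa}{(1+\kappa)^2}\ge\frac{e\ln(4K)}{1+\kappa}>1 .$$
The remaining term in Lemma 2 is then at most $b\gamma/(1-\gamma)\le b/\sqrt K\le\kappa b$.

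In case 3, we have $\lambda\ge3K\kappa^2/32\ge1$, $\gamma\le\xi q_*/4$ and $cq_*\le\alpha$. So $c\gamma/(2e\lambda)\le\zeta\alpha$.

*Step 2: summing the descent.* Assumption 2 gives $\|\nabla\mathcal L\|\le\Phi(1)$, so all expectations below are finite. Let
$$X^2=\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2 .$$
Apply (5) conditionally on the past, take expectations and sum over $t$. The Cauchy–Schwarz and Minkowski inequalities give
$$X^2\le XE+\frac{\eta\Gamma}2(X+E)^2+\frac F{\eta T}+\frac{\eta\tau s^2}{2n^2}.$$
Our parameters satisfy $\eta\Gamma\le\zeta$, $F/(\eta T)=\beta A/2$ and $s^2\le(1+\zeta)T\beta^2/(2\rho)$. The last term is thus at most $(1+\zeta)\beta A/2$. By (3), $cA=cq_*\alpha=(\alpha-b)\alpha$. Therefore
$$X^2\le XE+\frac\zeta2(X+E)^2+(1+\zeta)(1+\kappa)^2(\alpha-b)\alpha. \tag{11}$$

*Step 3: solving for $X$.* Suppose $X>(1+\xi)(1+\kappa)\alpha$. Then $E\le X$, and dividing (11) by $X$ gives
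$$(1-2\zeta)X\le E+(1+\kappa)(\alpha-b)=(1+\kappa+\zeta)\alpha\le(1+\zeta)(1+\kappa)\alpha .$$
For $\xi\le1$ we have $(1+\zeta)/(1-2\zeta)\le1+\xi$, a contradiction. ∎

**The limit $\phi\to0$.** The finite difference along $z$ equals $\frac12\int_{-1}^1\langle\nabla\mathcal L(\theta+t\phi z;x),z\rangle\,dt$. This is jointly continuous in $(\theta,\phi)$, including at $\phi=0$. Clipping and the credit update are also continuous. So, with the data and randomness fixed, every iterate is continuous in $\phi$. Since $\|\nabla\mathcal L\|\le\Phi(1)$, bounded convergence shows that $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2$ tends to the quantity bounded in Theorem 1.

**Proof of Lemma 3.** Take two datasets that differ in a record $x$, and consider the transcript $(Z_t,Y_t)_{t<T}$. Each record's clipped vector at step $t$ is a function of that record, $Z_t$ and the earlier transcript. The two conditional laws of $Y_t$ are therefore Gaussian with covariance $s^2I_K$, and their means differ by $\pm y_{x,t}$.

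Let $\Lambda$ be the likelihood ratio of the two transcripts, in either order. Under the law in the denominator,
$$\Lambda^\omega\exp\Big(-\frac{\omega(\omega-1)}{2s^2}\sum_t\|y_{x,t}\|^2\Big)$$
is a product of factors with conditional mean one, so it has mean one. Telescoping the credit update gives $\sum_t\|y_{x,t}\|^2\le u_0+T\beta^2=2\rho s^2$ on every transcript. Without carry-over, this bound is immediate. Hence $\mathbb E\Lambda^\omega\le e^{\omega(\omega-1)\rho}$, so the transcript is $\rho$-zCDP. The iterates and the output are post-processing. ∎

### A.3 Analysis of the Lower Bound

Translate so that $\theta_0=0$. Let $P:\mathbb R^d\to\mathbb R^k$ keep the first $k\ge2$ coordinates.

**Lemma 4 (Hiding a ball).** *Let $0<R_1<R_2$. For each $v\in\mathbb R^k$ with $\|v\|=R_2$, let $\mathcal D_v$ be obtained by adding $m\ge1$ records to a fixed dataset $\mathcal D_0$. Suppose $J=(k-1)\ln(R_2/R_1)>\rho m^2$. Then for every $\rho$-zCDP mechanism $M$, some $v$ satisfies*
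$$\Pr\big[\|PM(\mathcal D_v)-v\|\le R_1\big]\le\exp\big(-(\sqrt J-m\sqrt\rho)^2\big).$$

*Proof.* Fix $y\in\mathbb R^k$ and put $\mu=R_1/R_2$. If $\|y-v\|\le R_1$, then $y\ne0$, and the angle between $v$ and $y$ is acute with sine at most $\mu$. For $v$ uniform on the sphere, this event has probability at most
$$\frac{\int_0^\mu t^{k-2}(1-t^2)^{-1/2}dt}{2\int_0^1t^{k-2}(1-t^2)^{-1/2}dt}\le\mu^{k-1}=e^{-J}.$$
The inequality follows by substituting $t=\mu t'$ in the numerator.

By Fubini's theorem, some $v$ has $\Pr[\|PM(\mathcal D_0)-v\|\le R_1]\le e^{-J}$. For this $v$, Hölder's inequality and (1) bound the probability under $\mathcal D_v$ by
$$\exp\big((\omega-1)\rho m^2-(1-1/\omega)J\big).$$
Take $\omega=\sqrt J/(m\sqrt\rho)>1$. ∎

**Proof of Theorem 2.** Both parts use the same construction, with different parameters.

*Construction.* Given $a,l'>0$ and $R_0\ge0$, put $w=a/l'$. Let $\chi$ be the function with $\chi(0)=0$ and $\chi'(t)=\min\{l't_+,a\}$. It is convex, nondecreasing, $a$-Lipschitz and $l'$-smooth. Define
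$$f_v(\theta)=\chi\big(\|P\theta-v\|-R_0\big).$$
This function is convex, continuously differentiable and $a$-Lipschitz, with minimum $0$. Its gradient has norm exactly $a$ whenever $\|P\theta-v\|\ge R_1:=R_0+w$.

Let $\mathcal D_0$ consist of $n-m$ records with zero loss. Let $\mathcal D_v$ add $m$ records with loss $(n/m)f_v$, so that $\mathcal L=f_v$.

Assumption 2 holds if $a\le\Phi(m/n)$. Indeed, $j$ records contribute at most $a\min\{j/m,1\}$, which is at most $\Phi(j/n)$ by concavity and monotonicity. Also, only a fraction $q=m/n$ of the records have nonzero gradients, and their norms are at most $\Phi(q)/q$. Substituting this bound verifies the corresponding condition in Table 1.

*Part (a): parameters.* Put $\zeta=\xi/4$ and choose
$$k=d,\quad a=(1-\xi)\alpha,\quad m=\lfloor m_*\rfloor,\quad l'=\zeta l,\quad R_0=\frac{da}{(1-\zeta)\tau},\quad R_2=R_0+\frac Fa .$$
Since $m\ge(1-\xi)m_*$, concavity gives $\Phi(m/n)\ge a$. The initial gap is $\chi(F/a)\le F$.

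*Part (a): curvature.* Fix $\theta$, and put $L=\max\{\|\theta-v\|,R_0\}$ and $\mathbf u=(\theta-v)/L$. Then $\|\mathbf u\|\le1$, $f_v(\theta)=\chi(L-R_0)$ and $\nabla f_v(\theta)=\chi'(L-R_0)\mathbf u$. For every $h$,
$$\|\theta+h-v\|\le\frac{\|\theta+h-v\|^2+L^2}{2L}\le L+\langle\mathbf u,h\rangle+\frac{\|h\|^2}{2R_0}.$$
Since $\chi$ is nondecreasing, $a$-Lipschitz and $l'$-smooth,
$$f_v(\theta+h)\le f_v(\theta)+\langle\nabla f_v(\theta),h\rangle+\frac{l'}2\langle\mathbf u,h\rangle^2+\frac a{2R_0}\|h\|^2 .$$
So we may take $H(\theta)=l'\mathbf u\mathbf u^\top+(a/R_0)I_d$. Its trace is at most $\zeta l+(1-\zeta)\tau\le\tau$. Its norm is at most $\zeta l+(1-\zeta)\tau/d\le l$, because $d\ge I\ge r$. Thus $\mathcal D_v$ is admissible.

*Part (a): information.* Put $D=F/a$. The hypotheses give
$$\frac wD=\frac{a^2}{\zeta lF}\le\zeta,\qquad\frac D{R_0}\le\frac{4I}d\le\zeta,\qquad\frac1d\le\zeta .$$
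In particular $R_1<R_2$. Using $\ln(R_2/R_1)\ge1-R_1/R_2$, we get
$$J\ge(d-1)\frac{D-w}{R_0+D}\ge(1-\zeta)^3\frac{dD}{R_0}=(1-\zeta)^4\frac{I}{(1-\xi)^2}\ge\frac I{1-\xi}.$$
Since $m\sqrt\rho\le\sqrt I$, it follows that $\sqrt J-m\sqrt\rho\ge\xi\sqrt I/2$. Lemma 4 proves (a).

*Part (b).* Choose
$$k=\lfloor I\rfloor,\quad a=0.8\,\alpha,\quad m=\lceil0.8\,m_*\rceil,\quad l'=\tau/k,\quad R_0=0,\quad R_2=2w .$$
The gradient of $y\mapsto\chi(\|y\|)$ is $\operatorname{clip}(l'y,a)$, which is $l'$-Lipschitz. So Assumption 1 holds with the constant matrix $H=l'P^\top P$. Its trace is $\tau$, and $l'\le l$ because $k\ge100r-1\ge r$.

The initial gap is $\chi(2w)=1.5\,a^2k/\tau\le0.96F$. Concavity and monotonicity give $\Phi(m/n)\ge a$. Thus $\mathcal D_v$ is admissible.

Finally, $I\ge100$ and $m_*\ge100$ imply
$$\sqrt J\ge\sqrt{(I-2)\ln2}\ge0.82\sqrt I,\qquad m\sqrt\rho\le0.81\sqrt I .$$
Lemma 4 proves (b). ∎

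If twice differentiable losses are required in (b), convolve $f_v$ with a narrow mollifier. This preserves the Lipschitz bound, gives $\nabla^2\mathcal L\preceq H$ everywhere, and changes the constant $0.8$ by an arbitrarily small amount.
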